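# When Is the Sampled Degree Enough? Sufficiency and Admissibility in a Sampled Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Under induced subgraph sampling, the true degree of a sampled vertex is commonly estimated from its sampled degree alone. We ask when the rest of the sample can be ignored without loss, and find that this forces the estimator to be linear. If the posterior mean given the whole sample depends only on the sampled degree, then the degree distribution is Poisson, binomial or negative binomial, unless every component of the network is complete multipartite. For a prior with finite mean and unbounded support, the Bayes degree estimator of Ganguly and Kolaczyk is admissible if and only if it is affine at positive sampled degrees. Thus their Poisson estimator is admissible, while their power law estimators are not, and neither is their univariate risk minimizer. For each of these nonlinear rules we construct a competitor that is no worse on any graph and saves a fixed fraction of the risk on a broad class of large clustered networks.

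## 1 Introduction

A sample from a network shows only some of the contacts of each sampled vertex. Under *induced subgraph sampling*, vertices are retained independently with probability $p$, together with the edges among them, and each sampled degree is a binomial thinning of the true one. It is natural to undo this thinning one vertex at a time. The sample is a graph, however, and doing so discards everything about who is adjacent to whom.

Ganguly and Kolaczyk [6] gave this problem a risk-theoretic formulation. The most successful estimator in their simulations is the posterior mean of the true degree given the sampled degree, under a prior degree distribution $\pi$. They compare it with the scale-up estimator. We ask a different question: *for which $\pi$ does this rule remain optimal once the whole sampled graph may be used?* The question has a Bayesian form, in which the rule is to be the posterior mean under some random graph model. It also has a frequentist form, in which the rule is to be admissible. We answer both.

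The same rule has since been used for edge sampling [1], and posterior degree distributions have been derived for ensembles of large sparse networks [3]. Other work treats the degree distribution itself [10, 13], or admissibility among unbiased estimators in graph sampling [7]. To our knowledge, neither form of our question has been considered.

The closest ideas come from outside network analysis. W. E. Johnson's sufficientness postulate [12] forces the predictive probabilities of an exchangeable sequence to be linear in the counts, and our Bayesian result is an analogue for graphs. It is also classical that admissible estimators in multivariate exponential families must satisfy the integrability conditions of generalized Bayes rules [2, 4]. Those theorems concern a fixed number of coordinates and do not cover an unknown graph. We identify the corresponding condition for graphs and then construct dominating estimators directly. Our risk identity is of Hudson's type [9], and our admissibility proof uses the stepwise Bayes method [8].

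Throughout, $p$ is known, edges are recorded without error, and vertex labels carry no information. The size of the parent network is unknown, although our risk inequalities hold graph by graph and so also apply when it is known.

## 2 Degree Estimation Methods

All graphs are finite and simple. The parent graph $G^0$ has $N$ vertices and degrees $d^0_v$. The sampled vertex set is $S$, and $G^*=G^0[S]$ has degrees $d^*_v$. We fix $0<p<1$ and put $q=1-p$. In a generic graph $H$, we write $n$ for the number of vertices, $d_v$ for degrees and $\sim$ for adjacency. The path and cycle on $\ell$ vertices are $P_\ell$ and $C_\ell$.

A *vertex statistic* $g$ assigns a real number $g_v(H)$ to each vertex of each graph, invariantly under isomorphism. We write $\|g\|^2=\sum_v g_v^2$. An estimator $\hat d$ is a vertex statistic, with risk
$$\mathcal R(\hat d,G^0)=\mathbb E\sum_{v\in S}\big(\hat d_v(G^*)-d^0_v\big)^2 .$$
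It is *admissible* if no estimator has risk at most as large for every $G^0$ and smaller for some $G^0$.

### 2.1 Separable Estimators

An estimator is *separable* if $\hat d_v=\delta(d^*_v)$ for some function $\delta$. We describe $\delta$ through the functions $f$ and $t$ defined by
$$\delta(k)=k+\frac qp f(k),\qquad t(k)=f(k)-f(k-1).$$
The scale-up estimator has $f(k)=k$. The univariate risk minimizer of [6] has $f(k)=k+q/(k+q)$. The Bayes estimator of [6] is
$$\delta_\pi(k)=\frac{\sum_{d\ge k} d\binom dk q^d\pi(d)}{\sum_{d\ge k}\binom dk q^d\pi(d)},\qquad k\le M,\tag{1}$$
where $M\le\infty$ is the supremum of the support of $\pi$. For $k>M$ we set $\delta_\pi(k)=k$. Let $\pi^*$ be the binomial $p$-thinning of $\pi$. Since $(d-k)\binom dk=(k+1)\binom d{k+1}$, we have the Robbins-type formula
$$f_\pi(k)=(k+1)\,\pi^*(k+1)/\pi^*(k),\qquad k\le M.\tag{2}$$

**Lemma 2.1.** *Let $j\in\{0,1\}$. Then $f_\pi(k)=a+bk$ for all $j\le k\le M$ if and only if*
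$$(p+qb)(d+1)\pi(d+1)=(a+bd)\pi(d)\quad\text{for all } d\ge j.\tag{3}$$
*If this holds, $M=\infty$ and $\pi$ has finite mean, then $0\le b<1$, $a+b>0$, and $\pi$ has all moments.*

The solutions of (3) with $j=0$ are the *Katz laws*: Poisson, binomial (including point masses) and negative binomial. We call the solutions with $j=1$ *modified Katz laws*. They are the Katz, logarithmic and extended negative binomial laws with an arbitrary mass at zero [11].

We say that $\delta$ *bends at* $K\ge2$ if
$$f(1),\dots,f(K)>0\quad\text{and}\quad t(2)=\dots=t(K)\ne t(K+1).$$
By (2), $f_\pi(k)>0$ exactly when $k<M$. Hence $\delta_\pi$ bends unless $\pi$ is a modified Katz law. The univariate risk minimizer is strictly convex and bends at $2$.

### 2.2 Network Corrections

Every estimator can be written as $\delta+\frac qp g$ for a vertex statistic $g$. Define
$$Lg(H)=\sum_v\sum_{x\sim v}g_v(H-x)-\sum_v f(d_v)g_v(H),\qquad Q(g)=2Lg-\|g\|^2 .\tag{4}$$

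**Lemma 2.2.** *For every $G^0$,*
$$\mathbb E\sum_{v\in S}\big(d^0_v-\delta(d^*_v)\big)g_v(G^*)=\frac qp\,\mathbb E\,Lg(G^*),$$
$$\mathcal R(\delta,G^0)-\mathcal R\Big(\delta+\frac qp g,\,G^0\Big)=\frac{q^2}{p^2}\,\mathbb E\,Q(g)(G^*).$$

Our main tool is a family of corrections for which $Lg$ is never negative. Let $w(H,u,v)\ge0$ be invariant under isomorphism and symmetric in $u,v$. Put
$$\phi(H,u,v)=w(H,u,v)\big(t(d_u+1)-t(d_v+1)\big),$$
$$g^w_v(H)=\sum_{u\ne v}\Big[\sum_{x\sim u,\ x\ne v}\phi(H-x,u,v)-f(d_u)\phi(H,u,v)\Big].\tag{5}$$

**Lemma 2.3.** *For every graph $H$,*
$$Lg^w(H)=\sum_{\{u,v\}}\big(t(d_u)-t(d_v)\big)^2\sum_{y\sim u,\ y\sim v}w(H-y,u,v).$$

For example, $w=\mathbf 1\{u\sim v\}$ gives $Lg^w=\sum d_{uv}(t(d_u)-t(d_v))^2$, where the sum is over edges and $d_{uv}$ counts common neighbors. In [6], common neighbors determine the covariance of the sampled degrees. Here they show that a small multiple of $g^w$ lowers the risk whenever $\delta$ has different slopes at two vertices of a sampled triangle. The direction of the correction is the same for every parent graph.

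## 3 Risk Analysis

We treat the Bayesian question first and the frequentist question afterwards. All proofs are in the supplementary material.

### 3.1 Sufficiency of the Sampled Degree

Let $G^0$ be random, with $0<\mathbb EN<\infty$ and a finite expected number of edges. Its degree distribution is $\pi(d)=\mathbb E\#\{v:d^0_v=d\}/\mathbb EN$. Call $H$ *possible* if $\mathbb P(G^*\cong H)>0$. On possible graphs, the posterior mean $\mu$ of the true degrees is determined by
$$\mathbb E\sum_{v\in S}\big(d^0_v-\mu_v(G^*)\big)g_v(G^*)=0\tag{6}$$
for all $g$ supported on finitely many isomorphism classes. We say that *the sampled degree is sufficient* if $\mu$ is separable.

**Proposition 3.1.** *Suppose that the sampled degree is sufficient. Then $\mu=\delta_\pi$, and the following hold.*

*(a) If, with positive probability, some component of $G^0$ is not complete multipartite, then $\pi$ is Poisson, binomial or negative binomial.*

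*(b) If, with positive probability, some component is neither complete nor complete bipartite, then $\pi$ is a modified Katz law.*

*Conversely, every Katz law arises from a model in which the sampled degree is sufficient and all graphs of maximum degree at most $M$ are possible. Every law with finite positive mean arises from a random complete bipartite graph for which the sampled degree is sufficient.*

Thus, apart from degenerate networks, formula (1) can be a true posterior mean only when it is linear. No assumption is made on how the network was generated.

### 3.2 Risk of Nonlinear Separable Estimates

A rule that is not Bayes for any realistic model might still be admissible, as a limit of Bayes rules. For rules that bend, this does not happen.

**Proposition 3.2.** *If $\delta$ bends, there is an estimator $\hat d$ with $\mathcal R(\hat d,G^0)\le\mathcal R(\delta,G^0)$ for every graph $G^0$, with strict inequality whenever $G^0$ contains an induced $P_4$.*

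In particular, an admissible separable rule with $\delta(k)>k$ for all $k\ge1$ must be affine on $\{1,2,\dots\}$.

The improvement need not disappear in large networks. For $D>K$, let $W$ be the number of triangles of $G^0$ whose three degrees are not all equal and whose largest degree lies in $[K+1,D]$.

**Proposition 3.3.** *Suppose that $\delta$ bends at $K$ and that $|\delta(k)|$ grows at most exponentially. Fix $D>K$. The estimator in Proposition 3.2 can be chosen so that*
$$\mathcal R(\delta,G^0)-\mathcal R(\hat d,G^0)\ \ge\ c\,\frac{(W-C\log N)_+^2}{N}$$
*for every $G^0$ containing an induced $P_4$ on vertices of degree at most $D$. The estimator and the constants $c,C>0$ depend only on $\delta$, $p$ and $D$.*

The other degrees of $G^0$ are unrestricted, so hubs are allowed. When $W$ is proportional to $N$, the saving is at least a constant times $N$. For networks of bounded degree the risk of $\delta$ is $O(N)$, so the saving is then a fixed fraction of the risk. This applies even when $\delta=\delta_\pi$ and $\pi$ is the exact degree distribution of $G^0$, in which case $\delta_\pi$ is the best separable rule for that graph.

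### 3.3 Risk of the Bayes Estimate

For the Bayes estimator, Proposition 3.2 has an exact converse.

**Proposition 3.4.** *Let $\pi$ have finite mean and unbounded support. The following are equivalent:*

1. *$\delta_\pi$ is admissible;*
2. *$\delta_\pi$ is affine on $\{1,2,\dots\}$;*
3. *$\pi$ is a modified Katz law.*

If the sampled degrees were a fixed number of independent binomial counts, every such $\delta_\pi$ would be admissible. It would be the unique Bayes rule for a product prior, with finite Bayes risk. The restriction therefore comes from the graph. By (3), it does not depend on $p$.

#### 3.3.1 Illustration: Erdős–Rényi Graphs

A Poisson$(\lambda)$ prior gives the estimator $d^*_v+\lambda q$ of [6], which is admissible for every $\lambda>0$. It is the exact posterior mean for an Erdős–Rényi graph with a Poisson number of vertices. This property is fragile. For a mixture of two Poisson laws with distinct positive means, (2) is bounded and strictly increasing. It is therefore not affine, and $\delta_\pi$ is inadmissible.

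#### 3.3.2 Illustration: Scale Free Networks

Let $\pi(d)\propto d^{-m}$ for $1\le d\le M$, where $M\ge4$ and $m\notin\{0,1\}$. If $M=\infty$, take $m>1$. For $1\le d<M$ we have $(d+1)\pi(d+1)/\pi(d)=h(d)$, where
$$h(x)=x^m(x+1)^{1-m},\qquad h''(x)=m(m-1)x^{m-2}(x+1)^{-m-1}.$$
Since $h$ is strictly convex or strictly concave, (3) cannot hold at all of $d=1,2,3$. Hence $\delta_\pi$ bends. Also $f_\pi(k)\le(k+1)/(p^k\pi(k))$ for $1\le k\le M$, so both Propositions 3.2 and 3.3 apply.

## 4 Discussion & Future Research

Nonlinear use of the sampled degree is what allows a Bayes rule to adapt to a heavy tailed degree distribution. Our results show that a rule which adapts in this way must also use other information in the sample if it is to be admissible.

The dominating estimators were designed for proof. Their constants are very small, and we make no claim about their numerical performance. A practical version could use (5) with a multiplier tuned through the risk estimate in Lemma 2.2.

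Our results do not cover the scale-up estimator, which is affine but is not of the form (1) for a prior with finite mean. Nor do they cover empirical Bayes rules, which are not separable. It would be interesting to classify the models whose posterior mean depends on the sampled degree and the sample size together, and to extend Proposition 3.4 to priors with bounded support.

## References

[1] N. A. Arnold, R. J. Mondragón and R. G. Clegg. Using a Bayesian approach to reconstruct graph statistics after edge sampling. arXiv:2207.11793, 2022.

[2] J. O. Berger and C. Srinivasan. Generalized Bayes estimators in multivariate problems. *Ann. Statist.* 6:783–801, 1978.

[3] G. Bianconi. Grand canonical ensembles of sparse networks and Bayesian inference. arXiv:2204.06466, 2022.

[4] L. D. Brown and R. H. Farrell. Complete class theorems for estimation of multivariate Poisson means and related problems. *Ann. Statist.* 13:706–726, 1985.

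[5] D. König. *Theorie der endlichen und unendlichen Graphen.* Leipzig, 1936.

[6] A. Ganguly and E. Kolaczyk. Estimation of vertex degrees in a sampled network. arXiv:1701.07203, 2017.

[7] P. García-Segador and L.-C. Zhang. On admissibility in bipartite incidence graph sampling. arXiv:2409.07970, 2024.

[8] F. C. Hsuan. A stepwise Bayesian procedure. *Ann. Statist.* 7:860–868, 1979.

[9] H. M. Hudson. A natural identity for exponential families with applications in multiparameter estimation. *Ann. Statist.* 6:473–484, 1978.

[10] M. P. H. Stumpf and C. Wiuf. Sampling properties of random graphs: the degree distribution. arXiv:cond-mat/0507345, 2005.

[11] G. Willmot. Sundt and Jewell's family of discrete distributions. *ASTIN Bulletin* 18:17–29, 1988.

[12] S. L. Zabell. W. E. Johnson's "sufficientness" postulate. *Ann. Statist.* 10:1090–1099, 1982.

[13] Y. Zhang, E. D. Kolaczyk and B. D. Spencer. Estimating network degree distributions under sampling: an inverse problem, with applications to monitoring social media networks. *Ann. Appl. Statist.* 9:166–199, 2015.

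---

# Supplementary Material: Proofs

An *extension of $H$ at $u$* is a graph obtained by adding one vertex that is adjacent to $u$ and to any set of other vertices.

## A.1 Proof of Lemma 2.1

Let $\Phi$ be the generating function of $\pi$, so that $\pi^*$ has generating function $\Phi^*(z)=\Phi(q+pz)$. With $s=q+pz$,
$$(1-bz)\Phi^{*\prime}(z)-a\Phi^*(z)=(p+qb-bs)\Phi'(s)-a\Phi(s).$$
By (2), the condition on $f_\pi$ says that the left side is zero (if $j=0$) or constant (if $j=1$). Condition (3) says the same of the right side. This proves the equivalence.

If $M=\infty$, then $a+bk>0$ for all $k\ge1$, so $b\ge0$ and $a+b>0$. If $b\ge1$, then (3) gives $(d+1)\pi(d+1)\ge(d-1)\pi(d)$. Then $d(d-1)\pi(d)$ is nondecreasing and the mean is infinite. So $b<1$, and $\pi(d+1)/\pi(d)\to b/(p+qb)<1$. ∎

We record two constructions for later use. Let $0\le b<1$. For $a>0$, let $\mathrm{Kz}(a,b)$ be the law satisfying (3) for $d\ge0$. For $a+b\ge0$, let $\mathrm{Kz}^+(a,b)$ be the law on $\{1,2,\dots\}$ satisfying (3) for $d\ge1$. Both have all moments, and $\mathrm{Kz}^+(0,0)$ is the point mass at $1$. Lemma 2.1 gives:

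(∗) Suppose the size of a set has one of these laws and $k$ of its elements are sampled, with $k\ge1$ in the case of $\mathrm{Kz}^+$. Then the conditional mean number of unsampled elements is $\frac qp(a+bk)$.

A *Poisson family of weight $\theta$* consists of a Poisson number of disjoint sets with independent $\mathrm{Kz}^+(0,b)$ sizes. The Poisson mean is chosen so that the sets missed entirely by the sample contain $\theta q/p$ elements in expectation. By Poisson thinning, the missed sets are independent of the others.

## A.2 Proof of Lemma 2.2

Fix adjacent vertices $v,x$ of $G^0$. The map $S\mapsto S\cup\{x\}$ is a bijection from samples containing $v$ but not $x$ to samples containing both, and it multiplies probabilities by $p/q$. Summing over ordered adjacent pairs gives
$$\mathbb E\sum_{v\in S}(d^0_v-d^*_v)g_v(G^*)=\frac qp\,\mathbb E\sum_{v\in S}\ \sum_{x\in S,\ x\sim v}g_v(G^*-x).$$
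This yields the first identity. The second follows by expanding the square. ∎

## A.3 Proof of Lemma 2.3

Substitute (5) into (4). With outer sums over ordered pairs $u\ne v$ and all degrees taken in $H$,
$$\begin{aligned}Lg^w(H)={}&\sum_{u,v}\ \sum_{\substack{x\sim u,\ y\sim v\\ u,v,x,y\text{ distinct}}}\phi(H-x-y,u,v)-\sum_{u,v}\ \sum_{y\sim v,\ y\ne u}f\big(d_u-\mathbf 1\{y\sim u\}\big)\phi(H-y,u,v)\\&-\sum_{u,v}\ \sum_{x\sim u,\ x\ne v}f(d_v)\phi(H-x,u,v)+\sum_{u,v}f(d_u)f(d_v)\phi(H,u,v).\end{aligned}$$
The first and last terms vanish because $\phi$ is antisymmetric in $u,v$. Interchanging $u$ and $v$ turns the third term, including its sign, into $\sum_{u,v}\sum_{y\sim v,\,y\ne u}f(d_u)\phi(H-y,u,v)$. This cancels the second term except when $y\sim u$. What remains is
$$\sum_{u,v}\ \sum_{y\sim u,\ y\sim v}t(d_u)\big(t(d_u)-t(d_v)\big)\,w(H-y,u,v).$$
Combining the terms $(u,v)$ and $(v,u)$ completes the proof. ∎

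## A.4 Proof of Proposition 3.1

Apply (6) to the indicator of each rooted graph with root degree $k$, and sum. This identifies the common value of $\mu$ at degree $k$ as $\delta_\pi(k)$. Put $f=f_\pi$.

Call two vertices of degrees $i$ and $j$ with a common neighbor an *$(i,j)$ pair*. We use two facts.

(i) If $H$ is possible and $f(d_u)>0$, then some extension of $H$ at $u$ is possible. Indeed, $u$ has an unsampled neighbor with positive posterior probability.

(ii) If a possible graph has an $(i,j)$ pair, then $t(i)=t(j)$. To see this, let $w$ be the indicator that a graph has at most a given number of vertices. Then $g^w$ is finitely supported, so $\mathbb E\,Lg^w(G^*)=0$ by (6) and Lemma 2.2. Now apply Lemma 2.3.

Suppose that a possible graph has a $(2,1)$ or $(3,2)$ pair $u,v$, and that $\delta_\pi$ bends at $K$. Use (i) to extend at $u$ until its degree is $K+1$. The degree $j$ of $v$ stays below that of $u$, so $j\le K$. If $j\ge2$, then $t(j)=t(K)$. If $j=1$, the original pair was a $(2,1)$ pair, so $t(1)=t(2)=t(K)$ by (ii). In both cases $t(j)\ne t(K+1)$, contradicting (ii).

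Hence either kind of pair forces $\pi$ to be a modified Katz law. A $(2,1)$ pair also gives $t(1)=t(2)$, and so forces a Katz law.

A connected graph that is not complete multipartite has an edge $ux$ and a vertex $v$ adjacent to neither end. By connectedness we may take $v$ at distance two from the edge, say $v\sim y\sim u$. In the subgraph induced on $\{u,x,y,v\}$, the vertices $u,v$ form a $(2,1)$ pair. This proves (a).

A connected complete multipartite graph that is neither complete nor complete bipartite has at least three parts, one of which contains two vertices $v,v'$. Take $u,y$ from two other parts. On $\{u,y,v,v'\}$, the vertices $u,v$ form a $(3,2)$ pair. Together with (a), this proves (b).

For the converse we give three models.

*Poisson and negative binomial laws.* These are the laws $\mathrm{Kz}(a,b)$. Take a Poisson family of weight $2a$, regard its sets as independent vertex sets, and join each pair of sets completely with probability $1/2$, independently. Condition on the sample and its partition into sets. By (∗), the sets that were hit contribute $\frac qp bd^*_v$ unsampled neighbors of $v$ in expectation. The missed sets contribute $\frac qp a$. So $\mu$ is separable with $f(k)=a+bk$, and Lemma 2.1 identifies the degree distribution as $\mathrm{Kz}(a,b)$. Every graph is possible.

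*The binomial law with parameters $M$ and $s$.* Take a random $M$-regular graph of finite expected size whose law charges every $M$-regular graph. Form $G^0$ by keeping each vertex independently with probability $s$. Then $\mu_v=d^*_v+(M-d^*_v)sq/(1-sp)$. Every graph of maximum degree at most $M$ is an induced subgraph of an $M$-regular graph [5], and so is possible.

*A general law $\pi$.* Take a complete bipartite graph whose side sizes are independent with law $\pi$. Its degree distribution is $\pi$. Even given the side on which each sampled vertex lies, the posterior mean is $\delta_\pi(d^*_v)$. ∎

## A.5 Proof of Proposition 3.2

Let $\delta$ bend at $K$. Write $[F]$ for the class of graphs consisting of $F$ and any number of isolated vertices. For a class $\mathcal A$, let $\mathcal A^+$ consist of the extensions of its members at vertices of degree at most $K$. Put
$$\mathcal U_0=[P_4],\qquad\mathcal U_{r+1}=\mathcal U_r\cup\mathcal U_r^+ .$$
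Say that $g$ *covers* $\mathcal A$ if, for some $r$ and some $c,C>0$,

- $g$ vanishes outside $\mathcal U_r$ and $|g_v(H)|\le Cn^C2^{-n}$;
- $Lg\ge0$ on all graphs, and $Lg\ge cn^{-C}2^{-n}$ on $\mathcal A$.

Subclasses and finite unions of covered classes are covered. Our aim is to cover $\mathcal U_0$.

**Step 1: two rules.** Let $\mathcal A$ be contained in some $\mathcal U_r$.

*(Up) If $g$ covers $\mathcal A$, then a modification of $g$ on $\mathcal A$ alone covers $\mathcal A\cup\mathcal A^+$.*

Add $h_v(H)=\epsilon n^{-C-1}2^{-n}\mathbf 1\{H\in\mathcal A,\ d_v\le K\}$. By (4),
$$Lh\ge\epsilon n^{-C-1}2^{-n}\mathbf 1_{\mathcal A^+}-\epsilon\max_{k\le K}|f(k)|\,n^{-C}2^{-n}\mathbf 1_{\mathcal A}.$$
For small $\epsilon$, the negative term is at most half of $Lg$ in absolute value.

*(Down) Let $\mathcal B$ be covered. If every member of $\mathcal A$ has a vertex of degree in $[1,K]$ at which all extensions lie in $\mathcal B$, then $\mathcal A$ is covered.*

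Let $g$ cover $\mathcal B$ with constants $c,C$. Let $h_v(H)=-c(n+1)^{-C-2}2^{-n-1}$ at all such vertices of members of $\mathcal A$, and let $h$ be zero elsewhere. The double sum in $Lh$ vanishes outside $\mathcal B$. It has fewer than $n^2$ terms, so on $\mathcal B$ it is at least $-cn^{-C}2^{-n}$ and is absorbed by $Lg$. The remaining part $-\sum_vf(d_v)h_v$ is nonnegative, and on $\mathcal A$ it is at least $c(n+1)^{-C-2}2^{-n-1}\min_{1\le k\le K}f(k)$. So $g+h$ covers $\mathcal A$.

**Step 2: pairs with unequal degrees.** For $1\le j<i\le K+1$, let $\mathcal D_r(i,j)$ be the class of graphs $H$ that have vertices $u,v,y$ with
$$y\sim u,\quad y\sim v,\quad d_u=i,\quad d_v=j,\quad H-y\in\mathcal U_r.$$
Note that $\mathcal D_r(i,j)\subseteq\mathcal U_{r+1}$. We claim that $\mathcal D_r(2,1)$ and $\mathcal D_r(3,2)$ are covered for every $r$.

Take $w(H,u,v)=2^{-n}\mathbf 1\{H\in\mathcal U_r,\ d_u\le K,\ d_v\le K\}$. Then $g^w$ vanishes outside $\mathcal U_{r+1}$ and is $O(n^22^{-n})$. By Lemma 2.3, it covers $\mathcal D_r(i,j)$ whenever $t(i)\ne t(j)$.

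Next we show that $\mathcal D_r(i,j)$ is covered for all $r$ whenever $t(j)=t(K)$, by downward induction on $i$. The case $i=K+1$ was just proved. For $i\le K$, every extension at $u$ lies in
$$\mathcal D_{r+1}(i+1,j)\cup\mathcal D_{r+1}(i+1,j+1).$$
Since $2\le j+1\le K$, we have $t(j+1)=t(K)$. Both classes are therefore covered, and (Down) applies.

This covers $\mathcal D_r(3,2)$. It also covers $\mathcal D_r(2,1)$ if $t(1)=t(2)$. If $t(1)\ne t(2)$, that class is covered directly by $g^w$.

**Step 3: cycles.** Let $\ell\in\{5,6\}$, so that $[C_\ell]\subseteq\mathcal U_2$. Label the cycle $v_1,\dots,v_\ell$. Let $H'$ extend a member of $[C_\ell]$ at $v_1$, with new vertex $z$.

- If $z\not\sim v_3$, then $v_1,v_3$ have degrees $3,2$ and common neighbor $v_2$. The graph $H'-v_2$ extends a member of $[P_{\ell-1}]$ at an end of the path, so it lies in $\mathcal U_2$. Hence $H'\in\mathcal D_2(3,2)$.
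- If $z\sim v_3$, then in $H'-v_\ell$ the vertices $v_3,v_1$ have degrees $3,2$ and common neighbor $z$. Deleting $z$ leaves a member of $[P_{\ell-1}]\subseteq\mathcal U_1$. So $H'-v_\ell\in\mathcal D_1(3,2)$. As $H'$ extends this graph at $v_1$, we have $H'\in\mathcal D_1(3,2)^+$.

Both classes are covered, the second by (Up). By (Down), $[C_5]$ and $[C_6]$ are covered.

**Step 4: paths.** Taking $y$ to be the second vertex of the path shows that $[P_6]\subseteq\mathcal D_0(2,1)$. So $[P_6]$ is covered.

Now let $\ell\in\{4,5\}$, and extend a member of $[P_\ell]$ at an end of the path. That end then has degree $2$. If the new vertex is adjacent to a formerly isolated vertex, the extension lies in $\mathcal D_1(2,1)$. If it is adjacent to an interior vertex of the path, the extension lies in $\mathcal D_1(3,2)$. Otherwise the extension lies in $[P_{\ell+1}]\cup[C_{\ell+1}]$. Thus (Down) covers $[P_5]$, and then $[P_4]=\mathcal U_0$.

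**Step 5: domination.** Let $g$ cover $\mathcal U_0$ and vanish outside $\mathcal U_r$. Apply (Up) successively to $\mathcal U_0,\dots,\mathcal U_{r-1}$. The resulting $g$ covers $\mathcal U_r$ and still vanishes outside it.

On $\mathcal U_r$ we have $\|g\|^2\le C^2n^{2C+1}4^{-n}$ and $Lg\ge cn^{-C}2^{-n}$. Hence $\|g\|^2\le C'Lg$ on all graphs, for some constant $C'$. The statistic $g^{(0)}=g/C'$ satisfies
$$Q(g^{(0)})\ge Lg/C'\ge c'n^{-C}2^{-n}\mathbf 1_{\mathcal U_0}\tag{7}$$
on all graphs, with $c'>0$. If $G^0$ contains an induced $P_4$, then $G^*\cong P_4$ with positive probability. Lemma 2.2 completes the proof. ∎

## A.6 Proof of Proposition 3.3

Let $\mathcal P$ be the class of graphs containing an induced $P_4$. Constants depend only on $\delta,p,D$. We use repeatedly that $Q(g)(H)$ is concave in $g$.

**Step 1: a small gain on all of $\mathcal P$.** Put $\epsilon_n=e^{-\Lambda n^2}$. By the growth assumption, we can choose $\Lambda$ so that
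$$n\big(2\max_{k<n}|f(k)|+1\big)\epsilon_n\le\epsilon_{n-1}\quad\text{for all } n\ge1.$$
Let $h_v(H)=\epsilon_n\mathbf 1\{H\in\mathcal P\}$. Every $H\in\mathcal P\setminus\mathcal U_0$ has a non-isolated vertex outside a given induced $P_4$. Therefore
$$Q(h)\ge2\epsilon_{n-1}\mathbf 1_{\mathcal P\setminus\mathcal U_0}-\epsilon_{n-1}\mathbf 1_{\mathcal P}.$$
By (7), for small $\lambda>0$ the mixture $g^{(1)}=(1-\lambda)g^{(0)}+\lambda h$ satisfies
$$Q(g^{(1)})\ge\lambda e^{-\Lambda n^2}\mathbf 1_{\mathcal P}.\tag{8}$$

**Step 2: a correction driven by triangles.** A *witness* in $H$ is an ordered triangle $(u,v,y)$ with all three degrees at most $D$ and $t(d_u)\ne t(d_v)$. Let $T=T(H)\le nD^2$ be the number of witnesses, and put $B=3D^2(D+1)$. A vertex belongs to at most $3D^2$ witnesses. So deleting a vertex of degree at most $D$ destroys at most $B$ witnesses.

For a constant $0<\sigma\le D^{-2}$ to be chosen, define
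$$\eta(H)=\sigma\,\frac Tn\exp\big(-n^32^{-T/B}\big)\ \text{ on }\mathcal P,\qquad\eta(H)=0\ \text{ otherwise}.$$
Then $0\le\eta\le1$. Put
$$w(H,u,v)=\eta(H)\mathbf 1\{u\sim v,\ d_u\le D,\ d_v\le D\},\qquad\zeta_u(H)=\eta(H)^2\mathbf 1\{d_u\le D\}.$$
For each $v$, the sum (5) has at most $(D+1)^2$ nonzero terms, each bounded by a constant times the corresponding value of $w$. A given $u$, or a given pair $(u,x)$, contributes to at most $D$ vertices $v$. By the Cauchy–Schwarz inequality,
$$\|g^w(H)\|^2\le C_1\Big[\sum_u\sum_{x\sim u}\zeta_u(H-x)+\sum_u\zeta_u(H)\Big].$$
Set $g^{(2)}=g^w+C_1\zeta$, and use $\|g^{(2)}\|^2\le2\|g^w\|^2+2C_1^2\|\zeta\|^2$. The double sum arising from $2\|g^w\|^2$ is cancelled by the double sum in $2C_1L\zeta$. This leaves
$$Q(g^{(2)})\ge2Lg^w-C_2\,n\eta^2,\tag{9}$$
where $C_1$ and $C_2$ do not depend on $\sigma$.

Let $\kappa$ be the least nonzero value of $(t(i)-t(j))^2$ for $1\le i,j\le D$. Lemma 2.3 gives
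$$2Lg^w(H)\ge\kappa\sum_{\text{witnesses }(u,v,y)}\eta(H-y).$$
Suppose that $H\in\mathcal P$ and $T\ge2B$. At most $4D^2\le T/2$ witnesses have $y$ in a fixed induced $P_4$. For the others, $H-y\in\mathcal P$ and $T(H-y)\ge T-B\ge T/2$, so
$$\eta(H-y)\ge\sigma\frac T{2n}\exp\big(-2n^32^{-T/B}\big).$$
It follows that $2Lg^w\ge\frac{\kappa}{4\sigma}n\eta^2$. Choose $\sigma$ so that $\kappa/(4\sigma)\ge C_2+1$. Then (9) gives
$$Q(g^{(2)})\ge\begin{cases}n\eta^2,&H\in\mathcal P,\ T\ge2B,\\-C_3e^{-n^3/2},&H\in\mathcal P,\ T<2B,\\0,&H\notin\mathcal P.\end{cases}$$

By (8), for small $\lambda'>0$ the mixture $g=(1-\lambda')g^{(1)}+\lambda'g^{(2)}$ has $Q(g)\ge0$ everywhere and $Q(g)>0$ on $\mathcal P$. So $\hat d=\delta+\frac qp g$ satisfies Proposition 3.2.

If $H\in\mathcal P$ and $T\ge3B\log_2n$, then $T\ge2B$ and $n\eta^2\ge\sigma^2e^{-2}T^2/n$. Hence
$$Q(g)\ge c_1\,(T-3B\log_2N)_+^2/N\qquad\text{for } H\in\mathcal P\text{ with } n\le N.\tag{10}$$

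**Step 3: counting sampled witnesses.** Fix an induced $P_4$ of $G^0$ on vertices of degree at most $D$. Let $\mathcal E$ be the event, of probability $p^4$, that its vertices are all sampled. All but at most $4B$ of the $W$ triangles avoid this path and its neighbors.

Label such a triangle $(u,v,y)$ so that $d^0_u\ge K+1$ and $d^0_u>d^0_v$. Then $u$ has a neighbor $z\ne v$ that is not adjacent to $v$. Choose a set $Y$ of $K$ neighbors of $u$ that contains $v$ and $y$ but not $z$. Let $\Gamma$ be the union of the neighborhoods of $u$ and $v$. It has at most $2D$ vertices and is disjoint from the path.

Consider the two outcomes $S\cap\Gamma=Y\cup\{u\}$ and $S\cap\Gamma=Y\cup\{u,z\}$. They give $d^*_u=K$ and $d^*_u=K+1$, with the same value of $d^*_v$. Since $t(K)\ne t(K+1)$, at least one of them makes $(u,v,y)$ a witness. Therefore
$$\mathbb E[T(G^*)\mid\mathcal E]\ge\min(p,q)^{2D}(W-4B).$$
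The result follows from Lemma 2.2, the bound (10) on $\mathcal E$, and Jensen's inequality. ∎

## A.7 Proof of Proposition 3.4

Statements 2 and 3 are equivalent by Lemma 2.1. Statement 1 implies them by Proposition 3.2. It remains to prove admissibility when $f_\pi(k)=a+bk$ for $k\ge1$, where $0\le b<1$ and $a+b>0$.

**Step 1: ranking the graphs.** Call a graph *basic* if it is a disjoint union of complete bipartite graphs. Empty sides are allowed, so edgeless graphs are basic.

For a possibly empty graph $F$, an *$F$-graph* is the disjoint union of a basic graph and a *main part*. To build the main part, replace each vertex $u$ of $F$ by a nonempty independent set $V_u$, and join $V_u$ completely to $V_{u'}$ whenever $u\sim u'$. Then proceed according to the sign of $a$.

- If $a\le0$, add for each $u$ a possibly empty independent set $A_u$, joined completely to $V_u$ and to nothing else. Put $\gamma_u=-a(\deg_Fu-1)$. Let $\ell$ be the number of $u$ with $\gamma_u=0$ and $A_u\ne\emptyset$.
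- If $a>0$, add any number of nonempty independent sets $Z_j$, each joined completely to the rest of the main part. Put $\ell=0$. When $b=0$, require all $V_u$ and $Z_j$ to be singletons.

Every graph $H$ is an $H$-graph. The *rank* of a non-basic graph is the lexicographically least pair $(|V(F)|,\ell)$ over its representations. Basic graphs share a rank below all others. The ranks are well ordered.

Suppose that $\hat d\ne\delta_\pi$ has risk at most that of $\delta_\pi$ on every graph. Let $H_0$ have least rank among the graphs on which the two estimators differ. We construct a random $G^0$ for which $H_0$ is possible. The graph will be made of independent vertex sets, and we condition on the number of sampled vertices in each set that is hit. Every outcome will satisfy one of the following:

(A) $G^*$ has lower rank than $H_0$;

(B) the conditional mean of $d^0_v$ is $\delta_\pi(d^*_v)$ for every sampled $v$.

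**Step 2: the basic part.** Fix a representation of $H_0$ of least rank, with no main part if $H_0$ is basic. Replace each complete bipartite graph in its basic part by an independent one whose side sizes are independent with law $\pi$. Since $\pi$ has unbounded support, the original basic part is sampled with positive probability. All vertices in this part satisfy the equality in (B), by (1). If $H_0$ is basic, the construction is complete. Otherwise we add an independent main part as follows.

**Step 3: the main part when $a\le0$.** Here $b>0$. The graph $F$ has no isolated vertex $u$, since $V_u\cup A_u$ could then be moved to the basic part. So $\gamma_u\ge0$ for all $u$. Choose all sizes independently, with

- $|V_u|\sim\mathrm{Kz}^+(a,b)$;
- $|A_u|\sim\mathrm{Kz}(\gamma_u,b)$ if $\gamma_u>0$;
- $|A_u|\sim\mathrm{Kz}^+(0,b)$ for the $\ell$ nonempty sets with $\gamma_u=0$;
- all other $A_u$ empty.

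If the sample misses some $V_u$, it is an $F'$-graph for a smaller $F'$, because any sampled vertices of the corresponding $A_u$ are isolated. If it hits every $V_u$ but misses one of the $\ell$ special sets, it has a representation with the same $F$ and smaller $\ell$. In both cases (A) holds.

In the remaining case every sampled vertex of the main part has $d^*_v\ge1$. By (∗), a vertex $v\in V_u$ has
$$\frac qp\big(a\deg_Fu+\gamma_u+bd^*_v\big)=\frac qp(a+bd^*_v)$$
unsampled neighbors in conditional expectation. A vertex $v\in A_u$ has neighborhood $V_u$, so its conditional expectation is also $\frac qp(a+bd^*_v)$. Thus (B) holds.

**Step 4: the main part when $a>0$.** Give the sets $V_u$ independent $\mathrm{Kz}^+(0,b)$ sizes. Let the $Z_j$ be an independent Poisson family of weight $a$. If the sample misses some $V_u$, then (A) holds.

Suppose next that every $V_u$ is hit, but some sampled vertex of the main part is isolated in $G^*$. If $F$ is empty, the sampled main part is edgeless and $G^*$ is basic. If $F$ is nonempty, then no $Z_j$ is hit and the vertex lies in some $V_u$ with $u$ isolated in $F$. That set can be moved to the basic part. In both cases (A) holds.

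In the remaining case $d^*_v\ge1$ throughout the main part. By (∗), the sets that were hit contribute $\frac qp bd^*_v$ unsampled neighbors of $v$ in conditional expectation. The missed sets $Z_j$ contribute $\frac qp a$. Thus (B) holds.

**Step 5: conclusion.** In each construction $H_0$ is possible. The size of $G^0$ has all moments and $\delta_\pi(k)=O(k+1)$, so $\delta_\pi$ has finite Bayes risk. Under (A) the two estimators agree, and under (B) the rule $\delta_\pi$ is the conditional mean. Hence
$$\mathbb E\,\mathcal R(\hat d,G^0)=\mathbb E\,\mathcal R(\delta_\pi,G^0)+\mathbb E\sum_{v\in S}\big(\hat d_v(G^*)-\delta_\pi(d^*_v)\big)^2>\mathbb E\,\mathcal R(\delta_\pi,G^0).$$
This contradicts the assumption on $\hat d$. Therefore $\delta_\pi$ is admissible. ∎
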